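# Sharp Geometric Rates for Distributed Optimization with Randomly Activated Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking converges geometrically when agents use different step-sizes. We ask for the best possible rate when they also lack a common clock. At each step one randomly activated agent evaluates one gradient, and the result is available to the next active agent. The local functions are smooth and convex, with their own constants, and at least one is strongly convex. We give a tracking method with agent-specific step-sizes, and a lower bound for all first-order methods in sufficiently high dimension.

For independent activations whose probabilities are balanced against the local constants, the two mean-square rates coincide and have a closed form. This includes $n$ identical agents activated uniformly. With condition number $\kappa\gg n\gg1$, their optimal time constant is asymptotic to $\sqrt{n\kappa/3}$ gradient evaluations. For arbitrary activation probabilities, our time constant is within a factor $7/6$ of the optimum. For identical agents activated by a symmetric, vertex-transitive random walk, we bound the optimum as $\kappa\to\infty$. These bounds agree in order on expanders and on tori of dimension at least five, and in the leading constant on large hypercubes.

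## I. Introduction

In a network of processors or sensors, every quantity on which the agents must agree is an obstacle to implementation. The step-size is one such quantity and the clock is another. We consider the problem

$$
\min_{x\in\mathbb R^p}\ f(x)=\frac1n\sum_{i=1}^n f^i(x),\tag{1}
$$

where only agent $i$ can evaluate $f^i$.

Gradient tracking [2], [3] removes the need for a common step-size. Nedić, Olshevsky, Shi and Uribe [1] used a small gain argument to prove that it converges geometrically when the step-sizes are sufficiently close. Their agents have individual smoothness and convexity constants, but act simultaneously, and the tightness of the rate was left open. Later work obtained network-independent step-sizes [4], exact rates of gradient tracking with a common step-size [5], and optimal orders of complexity for synchronous methods [6].

Without a common clock, agents act one at a time in random order. Independent activations lead to incremental methods [10]–[14]. For identical agents, accelerated methods need $O(n+\sqrt{n\kappa})$ evaluations to reduce the error by a constant factor. This order is optimal under independent sampling [11]; see also [15]. Activations that follow a random walk on a graph are studied in [17]–[20].

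A constant factor in such a bound multiplies the exponent of the error, so these results do not identify the best geometric rate. For one agent that rate is known. The triple momentum method [7] attains it, and Drori and Taylor [8], [9] proved that it cannot be improved. To our knowledge, no exact counterpart has been established for several randomly activated agents.

We obtain one for balanced independent activations, and two-sided bounds in the other cases described in the abstract. Both sides come from one quadratic gain inequality for each agent. When these inequalities hold, they supply the coefficients of an algorithm. When they are tight or reversed at points of the unit cube, they supply a hard instance. The instance must be fixed before the activations are drawn, so its coordinates form a tree with a branch for every order of activation.

Section II states the model, the algorithm and the results. Section III presents the gain condition and its converse, and proves the theorems. Sections IV–VI contain a discussion, numerical values and conclusions. The lemmas are proved in the appendices.

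***Notation.*** Superscripts on vectors and functions refer to agents, and the subscript $k$ refers to time. A prime denotes transposition, $e_i$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. Norms are Euclidean. A linear or quadratic form on $\mathbb R^n$ is applied to a tuple of vectors $\boldsymbol y=(y^1,\dots,y^n)$ by replacing products with inner products. This preserves inequalities between quadratic forms.

## II. Definitions, Algorithm and Main Results

**Assumption 1 (Functions).** Each $f^i$ is $\mu^i$-strongly convex and has an $L^i$-Lipschitz gradient, where $0\le\mu^i<L^i$ and $\sum_i\mu^i>0$.

**Assumption 2 (Activations).** The active agents $i_1,i_2,\dots$ form a Markov chain with irreducible transition matrix $W$ and a fixed initial state $i_0$. The functions do not depend on the realization of the chain.

The activations are *independent* if $W_{ij}=\pi_j>0$ for all $i,j$. This is the order produced by independent Poisson clocks with rates proportional to $\pi_j$.

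A *first-order method* starts with the values and gradients of all the $f^i$ at the origin. At step $k$ it obtains the value and gradient of $f^{i_k}$ at one point, and then outputs $x_k$. Queries and outputs may be arbitrary measurable functions of the answers received so far, a random seed, and the entire activation sequence, including its future. With $x^*$ the solution of (1), define

$$
\mathcal R_k=\sup_p\ \inf_{\text{methods}}\ \sup_{f^1,\dots,f^n:\ \|x^*\|\le1}\mathbb E\|x_k-x^*\|^2,
\qquad
\tau^*=\frac1{1-\limsup_k\mathcal R_k^{1/k}} .
$$

We call $\tau^*$ the *optimal time constant*.

Normalize the problem by setting

$$
b_i=\frac{L^i-\mu^i}{\sum_j\mu^j},\qquad
\kappa=\frac{\sum_jL^j}{\sum_j\mu^j}=1+\sum_jb_j,\qquad
h^i(x)=\frac{f^i(x)-\frac{\mu^i}2\|x\|^2}{L^i-\mu^i}.
$$

Each $h^i$ is convex, and $g^i=\nabla h^i$ is $1$-Lipschitz. The solution is characterized by

$$
x^*=-\sum_jb_j\,g^j(x^*).\tag{2}
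$$

We now state the algorithm for independent activations. Agent $j$ keeps an estimate $y^j$ of $g^j(x^*)$, a vector $z^j$, and a copy of $x$. Initially $y^j_0=g^j(0)$, $z^j_0=-y^j_0$ and $x_0=-\sum_jb_jy^j_0$. At step $k$, the active agent $i=i_k$ computes

$$
u_k=\theta_ix_{k-1}+(1-\theta_i)(y^i_{k-1}+z^i_{k-1}),\qquad
d_k=g^i(u_k)-y^i_{k-1},\qquad
z^i_k=u_k-g^i(u_k).\tag{3}
$$

The other vectors $z^j$ are unchanged. Agent $i$ broadcasts $d_k$, and every agent $j$ updates

$$
x_k=x_{k-1}-\alpha_id_k,\qquad
y^j_k=y^j_{k-1}+\Big(\frac{1+\theta_i}2\,1_{\{j=i\}}-\frac{b_i}{2\kappa}\Big)d_k.\tag{4}
$$

The step-size of agent $i$ is $\alpha_i=b_i(\theta_i+1/\kappa)/2$. These updates preserve the tracking identity $x_k=-\sum_jb_jy^j_k$.

Let $\vartheta_i$ be the positive root of

$$
2\vartheta+(1+b_i)\vartheta^2=3+b_i/\kappa .\tag{5}
$$

Since $\kappa>1$, we have $\vartheta_i<1$.

**Theorem 1 (Independent activations).** *Let Assumptions 1 and 2 hold with independent activations, and put $\tau=\max_i1/(\pi_i\vartheta_i)$.*

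*(i) With $\theta_i=1/(\tau\pi_i)$, the method (3)–(4) satisfies*

$$
\mathbb E\|x_k-x^*\|^2\le\kappa^2(1-1/\tau)^k\|x^*\|^2 .
$$

*(ii) Suppose the activations are balanced, meaning that $\pi_i\vartheta_i$ does not depend on $i$. Then $\mathcal R_k\ge c\,(1-1/\tau)^k$ for some $c>0$ and all $k$. Consequently,*

$$
\tau^*=\tau=\sum_{i=1}^n\frac{1+\sqrt{1+(1+b_i)(3+b_i/\kappa)}}{3+b_i/\kappa}.\tag{6}
$$

*(iii) For arbitrary $\pi$, take an agent attaining the maximum that defines $\tau$. If $N\ge1$ agents have the same pair $(b_i,\pi_i)$ as this agent, then*

$$
\tau^*\le\tau\le\min\Big\{\frac76,\ 1+\frac1{3N}\Big\}\,\tau^* .
$$

Every choice of the constants $L^i,\mu^i$ has exactly one balanced distribution. It is uniform when the differences $L^i-\mu^i$ are equal.

In the second result the activation moves along the edges of a graph. Call $W$ *vertex-transitive* if the permutations of the agents that preserve $W$ act transitively.

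**Theorem 2 (Random walks).** *Let Assumptions 1 and 2 hold with $n\ge2$ and equal differences $L^i-\mu^i$. Let $W$ be symmetric and vertex-transitive, with eigenvalues $1,\nu_2,\dots,\nu_n$. Put*

$$
t_1=\sum_{l\ge2}\frac1{1-\nu_l},\qquad t_2=\sum_{l\ge2}\frac1{(1-\nu_l)^2},
$$

$$
\Phi(x,y)=x+\frac{t_1+1}n\,y-x^2-y^2-\Big(1+\frac1n\Big)xy .
$$

*Then, with $W$ fixed,*

$$
\max_{x,y\ge0}\Phi\ \le\ \liminf_{\kappa\to\infty}\frac{(\tau^*)^2}{n\kappa}\ \le\ \limsup_{\kappa\to\infty}\frac{(\tau^*)^2}{n\kappa}\ \le\ \max_{x,y\in\mathbb R}\Phi+\frac1{4n}\Big(t_2-\frac{t_1^2}{n-1}\Big).\tag{7}
$$

The method behind the upper bound needs no broadcast. Instead, the $n$ estimates $y^j$ travel with the activation.

## III. A Gain Condition and Its Converse

Fix a target rate $\lambda\in(0,1)$. Let $T_j=\min\{k\ge1:i_k=j\}$ and

$$
M_{ij}=\mathbb E[\lambda^{-T_j}\mid i_0=i].
$$

Suppose for now that these numbers are finite. Given positive weights $\omega_j$, set

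$$
w_{ij}=M_{ij}\,\omega_j,\qquad \theta_i=1-1/M_{ii}\in(0,1).
$$

Conditioning on the first step gives $\lambda M_{ij}=W_{ij}+\sum_{l\ne j}W_{il}M_{lj}$. Hence, for any real numbers $s^1,\dots,s^n$,

$$
\sum_lW_{il}\Big(\omega_ls^l+\sum_{j\ne l}w_{lj}s^j\Big)=\lambda\sum_jw_{ij}s^j.\tag{8}
$$

This identity drives both the upper and the lower bound.

### A. The Gain Condition

For $\gamma\in\mathbb R^n$ and $m\in\mathbb R$, write $\xi=\xi(\gamma)=-b'\gamma$ and define

$$
P_i(\gamma)=-\sum_jw_{ij}\gamma_j(\xi-\gamma_j),\qquad
\ell_i(\gamma)=\theta_i(\xi-\gamma_i)-\gamma_i,
$$

$$
Q_i(\gamma,m)=P_i(\gamma)+w_{ii}\big(m^2-m\,\ell_i(\gamma)\big).
$$

The *gain condition* for agent $i$ is that $Q_i$ is nonnegative, or equivalently that $\frac14w_{ii}\ell_i(\gamma)^2\le P_i(\gamma)$ for all $\gamma$. In that case $Q_i(\cdot,1)$ has a minimizer $\gamma^i$. The general algorithm consists of (3) followed by

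$$
y^j_k=y^j_{k-1}-\gamma^i_j\,d_k\quad(j=1,\dots,n),\qquad x_k=\xi(\boldsymbol y_k).\tag{9}
$$

**Lemma 3 (Gain condition $\Rightarrow$ geometric rate).** *Suppose that, for some $c>0$ and every $i$, the forms $Q_i$ and $P_i-c\xi^2$ are nonnegative. Then (3) and (9) give*

$$
\mathbb E\|x_k-x^*\|^2\le C\lambda^k\|x^*\|^2,
$$

*where $C$ does not depend on $k$, $p$ or the functions. If $w_{ij}=b_j$ for all $i,j$, one may take $C=\kappa^2$.*

### B. The Converse

The pairs $(\gamma,m)$ with $\xi(\gamma)=1$ are parametrized by $a\in\mathbb R^n$ through

$$
m=(1+b'a)/b_i,\qquad \gamma=a-me_i .
$$

Substituting and using $\omega_i=(1-\theta_i)w_{ii}$, we find that $Q_i(\gamma,m)$ equals

$$
\Delta_i(a)=\omega_i\,m(m+1-a_i)-\sum_jw_{ij}\,a_j(1-a_j).\tag{10}
$$

By homogeneity and continuity, the gain condition says that $\Delta_i\ge0$ on $\mathbb R^n$.

**Lemma 4 (Reverse inequality $\Rightarrow$ lower bound).** *Let $I$ be a nonempty set of agents, with $M_{lj}<\infty$ for all $l$ and all $j\in I$. Suppose that for each $i\in I$ there is $a^i\in[0,1)^n$, supported on $I$, such that $\Delta_i(a^i)\le0$. Here the sum in (10) is taken over $I$. Then $\mathcal R_k\ge c\lambda^k$ for some $c>0$ and all $k$.*

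For independent activations, one choice of weights makes both lemmas explicit.

**Lemma 5 (Explicit weights).** *Suppose that $w_{ij}=b_j$ for all $j$. Then $P_i(\gamma)=\sum_jb_j\gamma_j^2+\xi^2$, and*

$$
\gamma^i=\frac{b_i}{2\kappa}\mathbf 1-\frac{1+\theta_i}2e_i,\qquad
Q_i(\gamma^i,1)=\frac{b_i}4\Big(3+\frac{b_i}\kappa-2\theta_i-(1+b_i)\theta_i^2\Big).
$$

*Thus the gain condition holds exactly when $\theta_i\le\vartheta_i$, and (9) becomes (4). If $\theta_i=\vartheta_i$, then $\Delta_i$ vanishes at a point of $(0,1)^n$.*

### C. Proofs of the Main Results

*Proof of Theorem 1.* The time $T_j$ is geometric with parameter $\pi_j$. Whenever $1-\lambda<\pi_j$, this gives

$$
M_{ij}=\frac1{1-\theta_j},\qquad\theta_j=\frac{1-\lambda}{\pi_j}.
$$

The choice $\omega_j=(1-\theta_j)b_j$ then yields $w_{ij}=b_j$.

Take $\lambda=1-1/\tau$. Then $\theta_i\le\vartheta_i<1$ for all $i$, and Lemmas 3 and 5 prove (i).

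In the balanced case $\theta_i=\vartheta_i$ for all $i$, so Lemmas 4 and 5 give the lower bound in (ii). Summing $\pi_i=1/(\tau\vartheta_i)$ gives $\tau=\sum_i1/\vartheta_i$. Solving (5) gives (6).

For (iii), let $I$ consist of the $N$ agents in question, and write $b,\pi,\vartheta$ for their common values. Put $F(\theta)=2\theta+(1+b)\theta^2$, and define $\hat\theta\in[\vartheta,1)$ by

$$
F(\hat\theta)=3+\frac b{1+Nb}.
$$

Take $\lambda=1-\pi\hat\theta$. Apply Lemma 5 to the agents of $I$ alone, for whom $\kappa$ is replaced by $1+Nb$. It supplies the vectors required by Lemma 4. Hence $\tau^*\ge1/(\pi\hat\theta)$, that is, $\tau/\tau^*\le\hat\theta/\vartheta$.

Since $F(\theta)/\theta$ is increasing,

$$
\hat\theta/\vartheta\le F(\hat\theta)/F(\vartheta)\le1+1/(3N).
$$

Next put $s=\sqrt{1+b}$. The inequalities $F(\hat\theta)\le4-s^{-2}$ and $F(\vartheta)\ge3$ give

$$
\frac{\hat\theta}\vartheta\le\frac{2s-1}{\sqrt{1+3s^2}-1}\le\frac76 .
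$$

The last step follows from $49(1+3s^2)-(12s+1)^2=3(s-4)^2\ge0$. ∎

*Proof of Theorem 2.* Fix $\rho>0$, and take $r=\rho/\sqrt\kappa$, $\lambda=1-r$ and $\omega_j=1$. Let $H_{ij}=\mathbb E[T_j\mid i_0=i]$. Hitting times have geometric tails, so $M_{ij}=1+rH_{ij}+O(r^2)$ as $\kappa\to\infty$.

All the $b_j$ equal $(\kappa-1)/n$. Therefore $m=n/(\kappa-1)+\mathbf 1'a$, and

$$
\Delta_i(a)=\frac n{\kappa-1}+m^2-ma_i-\sum_j(M_{ij}-1)a_j+\sum_jM_{ij}a_j^2 .
$$

It follows that the polynomial $r^{-2}\Delta_i(r\eta)$ converges coefficientwise to $n/\rho^2-J_i(\eta)$, where

$$
J_i(\eta)=\sum_jH_{ij}\eta_j-\|\eta\|^2-(\mathbf 1'\eta)^2+(\mathbf 1'\eta)\eta_i .
$$

The quadratic part of $J_i$ is negative definite, so the minima converge as well. By transitivity, the maxima of $J_i$ used below do not depend on $i$.

If $n/\rho^2>\max_\eta J_i$, then $\min\Delta_i>0$ for large $\kappa$. Hence $Q_i\ge c\xi^2$ for some $c>0$. Setting $m=0$ gives $P_i\ge c\xi^2$, and Lemma 3 yields $\tau^*\le\sqrt\kappa/\rho$.

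If $n/\rho^2<\max_{\eta\ge0}J_i$, take a maximizer $\eta$. For large $\kappa$, the vector $r\eta$ lies in $[0,1)^n$ and makes $\Delta_i$ negative. Lemma 4 yields $\tau^*\ge\sqrt\kappa/\rho$.

Thus all limit points of $(\tau^*)^2/(n\kappa)$ lie between $n^{-2}\max_{\eta\ge0}J_i$ and $n^{-2}\max_\eta J_i$.

To evaluate these quantities, let $Z$ be the pseudoinverse of $\mathrm{Id}-W$. Its rows sum to zero. Transitivity gives $Z_{ii}=t_1/n$ and $\sum_jZ_{ij}^2=t_2/n$. The first-step equations for the hitting times have the solution (cf. [22])

$$
H_{ij}=t_1-nZ_{ij}+n\,1_{\{i=j\}} .
$$

Write $\eta=nx\,e_i+y\mathbf 1+\eta_\perp$, with $\eta_\perp$ orthogonal to $e_i$ and $\mathbf 1$. Let $H_\perp$ be the projection of row $i$ of $H$ on this orthogonal complement. Expanding gives

$$
J_i(\eta)=n^2\Phi(x,y)+\langle H_\perp,\eta_\perp\rangle-\|\eta_\perp\|^2,
\qquad
\|H_\perp\|^2=n\Big(t_2-\frac{t_1^2}{n-1}\Big).
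$$

Unconstrained maximization gives the right side of (7). Taking $\eta_\perp=0$ and $x,y\ge0$ gives the left side. ∎

## IV. Discussion

For $n=1$, formula (6) gives $1-1/\tau^*=(1-1/\sqrt\kappa)^2$, the rate of [7], [8]. For identical agents activated uniformly, it gives

$$
\tau^*=\big(1+O(1/n)\big)\,\frac{n+\sqrt{4n^2+3n\kappa}}3
$$

uniformly in $\kappa$. For fixed $n$ and $\kappa\to\infty$, it gives $\tau^*\sim n\sqrt{\kappa/(3n+1)}$.

The lower bound allows unlimited memory and advance knowledge of the activations. The method (3)–(4) stores three vectors per agent and has constant coefficients. In the balanced case, therefore, neither memory nor advance knowledge improves the geometric rate. The step-size of an agent depends on its own constants and on three shared numbers, namely $\sum_j\mu^j$, $\kappa$ and $\tau$.

Using Lemma 4 with a single agent is in the spirit of the separable instances of [11]. For $\kappa\gg n\gg1$ it gives only $\sqrt{n\kappa}/2$. The sharp value $\sqrt{n\kappa/3}$ comes from instances in which each discovery by one agent creates work for all the others.

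Theorem 2 identifies sparse graphs that are as good as independent activation, when $\kappa\to\infty$ is taken first. The left side of (7) is at least $1/4$. The right side is bounded whenever $t_2=O(n)$, because $t_1^2\le nt_2$. Hence $\tau^*$ has order $\sqrt{n\kappa}$ for simple random walks on vertex-transitive expanders and on tori $\mathbb Z_N^d$ with fixed $d\ge5$.

On the $d$-dimensional hypercube, the numbers $1-\nu_l$ equal $2j/d$ with multiplicity $\binom dj$. Binomial concentration gives $t_1/n\to1$ and $t_2/n\to1$ as $d\to\infty$. Both sides of (7) then tend to $1/3$, the value for independent activations.

The results have limits. They count gradient evaluations, so they do not determine the communication complexity of the synchronous algorithm in [1]. They concern mean-square error, and the lower bound uses a dimension that grows with the horizon. The activation law is imposed on the method; methods that choose their own order can be faster when $n\gg\kappa$ [16]. Finally, Lemma 3 needs $\Delta_i\ge0$ on all of $\mathbb R^n$, whereas Lemma 4 can use only points of the cube. The two lemmas therefore need not meet for general activation laws.

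## V. Numerical Illustration

The table evaluates (6) for identical agents. For comparison, it gives the time constant per gradient evaluation of the triple momentum method when all $n$ gradients are computed at each iteration. That constant is $1/\big(1-(1-\kappa^{-1/2})^{2/n}\big)$. The entries come from these formulas, not from simulation.

| $n$ | $\kappa$ | Optimal $\tau^*$ | Triple momentum |
|---|---|---|---|
| $12$ | $10^2$ | $25.0$ | $57.4$ |
| $12$ | $10^4$ | $201.3$ | $597.5$ |
| $1000$ | $10^4$ | $2.3\times10^3$ | $5.0\times10^4$ |

## VI. Conclusions and Future Work

For balanced independent activations, we determined the best dimension-free mean-square rate of any first-order method, and attained it by gradient tracking with agent-specific step-sizes. The same gain condition gives the time constant within $7/6$ for all independent activations. It also gives asymptotic bounds for symmetric, vertex-transitive random walks. The exact rate for general unbalanced activations, matching bounds on low-dimensional graphs, and simultaneous activation of several agents are not settled here.

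## Appendix A. Proof of Lemma 3

Put $y^j_*=g^j(x^*)$ and $z^j_*=x^*-y^j_*$, and write $\tilde y^j=y^j-y^j_*$ and $\tilde x=x-x^*$. By (2), $\tilde x=\xi(\tilde{\boldsymbol y})$. As in the analyses of [7], [9], [14], we use the shifted function

$$
\varphi^j(u)=h^j(u)-h^j(x^*)-\langle y^j_*,u-x^*\rangle-\tfrac12\|g^j(u)-y^j_*\|^2 .
$$

A convex function $h$ with $1$-Lipschitz gradient $g$ satisfies [21, Thm. 2.1.5]

$$
h(\bar u)\ge h(u)+\langle g(u),\bar u-u\rangle+\tfrac12\|g(\bar u)-g(u)\|^2 .
$$

With $z^j(u)=u-g^j(u)$, this rearranges to

$$
\varphi^j(\bar u)\ge\varphi^j(u)+\langle g^j(u)-y^j_*,\ z^j(\bar u)-z^j(u)\rangle.\tag{11}
$$

Taking $u=x^*$ shows that $\varphi^j\ge0$.

Let $\varphi^j_k$ be the value of $\varphi^j$ at the most recent query of agent $j$, which is initially the origin. Define

$$
s^j_k=\varphi^j_k-\langle\tilde y^j_k,\ \tilde x_k-\tilde y^j_k\rangle,\qquad
\Psi_k=\sum_jw_{i_kj}\,s^j_k .
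$$

Then $\Psi_k=\sum_jw_{i_kj}\varphi^j_k+P_{i_k}(\tilde{\boldsymbol y}_k)\ge c\|\tilde x_k\|^2$.

Consider step $k$ with $i_k=i$. Write $d=d_k$, and omit the time index on quantities at time $k-1$. Apply (11) at $u=u_k$ twice: with $\bar u=x^*$ and weight $\theta_i$, and with $\bar u$ the previous query of agent $i$ and weight $1-\theta_i$. By (3),

$$
\begin{aligned}
\varphi^i_k-(1-\theta_i)\varphi^i
&\le\langle\tilde y^i+d,\ z^i_k-\theta_iz^i_*-(1-\theta_i)z^i\rangle\\
&=\langle\tilde y^i+d,\ \theta_i(\tilde x-\tilde y^i)-d\rangle\\
&=\theta_i\langle\tilde y^i,\tilde x-\tilde y^i\rangle+\langle d,\ell_i(\tilde{\boldsymbol y})\rangle-\|d\|^2 .
\end{aligned}\tag{12}
$$

The minimizer $\gamma^i$ satisfies $\nabla P_i(\gamma^i)=w_{ii}\nabla\ell_i$. Consequently $Q_i(\gamma^i,1)=w_{ii}-P_i(\gamma^i)$, and (9) gives

$$
P_i(\tilde{\boldsymbol y}_k)-P_i(\tilde{\boldsymbol y})=-w_{ii}\langle d,\ell_i(\tilde{\boldsymbol y})\rangle+P_i(\gamma^i)\|d\|^2.\tag{13}
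$$

Add $w_{ii}$ times (12) to (13). The cross terms cancel. Since $\omega_i=(1-\theta_i)w_{ii}$, we obtain

$$
\Psi_k\le\omega_is^i_{k-1}+\sum_{j\ne i}w_{ij}s^j_{k-1}-Q_i(\gamma^i,1)\|d\|^2 .
$$

Drop the last term, take the conditional expectation and apply (8). This gives $\mathbb E\Psi_k\le\lambda\,\mathbb E\Psi_{k-1}$.

It remains to bound $\Psi_0$. We have $\|\tilde y^j_0\|\le\|x^*\|$. Also, (11) with $u=0$ and $\bar u=x^*$ gives

$$
\varphi^j_0+\|\tilde y^j_0\|^2\le\langle\tilde y^j_0,-x^*\rangle\le\|x^*\|^2 .
$$

Thus $\Psi_0$ is at most a constant times $\|x^*\|^2$. If $w_{ij}=b_j$, then $P_i=\sum_jb_j\gamma_j^2+\xi^2$. We may then take $c=1$, and

$$
\Psi_0\le\big((\kappa-1)+(\kappa-1)^2\big)\|x^*\|^2\le\kappa^2\|x^*\|^2 .\qquad∎
$$

## Appendix B. Proof of Lemma 4

The construction is a branching counterpart of the single-agent instance of [8]. Smoothing by infimal convolution [23] and hiding coordinates by a random rotation [15] are standard devices.

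Fix a horizon $K$, and put $\delta=1/(K+2)$. For $i\in I$ define

$$
m_i=(1+b'a^i)/b_i,\qquad q_i=m_i(m_i+1-a^i_i)>0 .
$$

Since $\Delta_i(a^i)\le0$, we can choose numbers $\beta_{ij}$, for $j\in I$, such that

$$
0\le\beta_{ij}\le a^i_j(1-a^i_j),\qquad\sum_{j\in I}w_{ij}\beta_{ij}=\omega_iq_i.\tag{14}
$$

**Step 1: the tree.** Fix $o\in I$. Let $\mathcal V$ be the set of words over $I$ that begin with $o$ and have length at most $K+2$. The one-letter word $o$ is the root. Given $c_o>0$, define $c_v\ge0$ recursively by

$$
q_j\,c_{vj}^2=(1-\delta)\,\beta_{ij}\,c_v^2\qquad\text{when $v$ ends in $i$}.\tag{15}
$$

Terms indexed by words outside $\mathcal V$ are taken to be zero.

Since $w_{ij}\ge\omega_j/\lambda$, equations (14) and (15) imply $\sum_j\omega_jq_jc_{vj}^2\le\lambda\,\omega_iq_ic_v^2$. The weighted mass of successive levels therefore decays geometrically. We can thus fix $c_o$, independently of $K$, so that $\boldsymbol c=(c_v)_{v\in\mathcal V}$ has norm at most one.

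Define the *reached sets* by $S_0=\{o\}$ and

$$
S_k=S_{k-1}\cup\big(\{v\,i_k:v\in S_{k-1}\}\cap\mathcal V\big),\qquad 1\le k\le K .
$$

They are closed under taking prefixes, and the words of $S_k$ have length at most $k+1$. For $j\in I$ put

$$
s^j_k=q_j\sum_{v\in S_k,\ vj\notin S_k}c_{vj}^2 ,
$$

and put $s^j_k=0$ for $j\notin I$.

If $i_k=i\in I$, the newly reached words are exactly those counted in $s^i_{k-1}$, and none of their children is reached. Hence, for $j\in I$,

$$
s^j_k=1_{\{j\ne i\}}\,s^j_{k-1}+(1-\delta)\frac{\beta_{ij}}{q_i}\,s^i_{k-1}.
$$

If $i_k=i\notin I$, nothing changes. In both cases (14) gives

$$
\sum_{j\in I}w_{ij}s^j_k\ge(1-\delta)\Big(\omega_is^i_{k-1}+\sum_{j\in I\setminus\{i\}}w_{ij}s^j_{k-1}\Big).
$$

By (8), each step multiplies $\mathbb E\sum_{j\in I}w_{i_kj}s^j_k$ by at least $(1-\delta)\lambda$. Its initial value is $(1-\delta)c_o^2\sum_jw_{i_0j}\beta_{oj}>0$, and $(1-\delta)^{K+1}\ge1/e$. Therefore

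$$
\mathbb E\sum_{v\notin S_K}c_v^2\ge c_1\lambda^K,\tag{16}
$$

with $c_1>0$ independent of $K$.

**Step 2: the functions.** For $j\in I$ and a word $v$ ending in $i$, define vectors in $\mathbb R^{\mathcal V}$ by

$$
G^j_v=a^i_jc_ve_v-m_jc_{vj}e_{vj},\qquad G^j_\emptyset=-1_{\{j=o\}}\,m_oc_oe_o .
$$

For $j\notin I$, let these vectors be zero. Put $y^j_*=G^j_\emptyset+\sum_vG^j_v$ and $z^j_*=\boldsymbol c-y^j_*$. For $v$ ending in $i$,

$$
(y^j_*)_v=(a^i_j-m_i1_{\{j=i\}})\,c_v,\qquad
(z^j_*)_v=(1-a^i_j+m_i1_{\{j=i\}})\,c_v.\tag{17}
$$

The definition of $m_i$ then gives $\sum_jb_jy^j_*=-\boldsymbol c$.

For a prefix-closed set $S\subseteq\mathcal V$, possibly empty, define

$$
\psi^j_S(\zeta)=\langle G^j_\emptyset,\zeta\rangle+\sum_{v\in S}\max\{0,\langle G^j_v,\zeta-z^j_*\rangle\}.
$$

Let $\Lambda$ exceed the Lipschitz constants of all these functions. Choose $R>0$ so large that $\Lambda(\|z^j_*\|-R)<\psi^j_{\mathcal V}(z^j_*)$ for every $j$. For a linear isometry $U:\mathbb R^{\mathcal V}\to\mathbb R^p$, set

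$$
h^j_S(x)=\min_{z\in\mathbb R^p}\Big[\max\big\{\psi^j_S(U'z),\ \Lambda(\|z\|-R)\big\}+\tfrac12\|x-z\|^2\Big].\tag{18}
$$

This Moreau envelope is convex, and its gradient is $1$-Lipschitz. The gradient equals $x-z$, where $z$ is the minimizer. Our instance is

$$
f^j(x)=\tfrac{\mu^j}2\|x\|^2+(L^j-\mu^j)\,h^j_{\mathcal V}(x).
$$

It satisfies Assumption 1 and does not depend on the activations.

Every hinge in $\psi^j_{\mathcal V}$ has its kink at $z^j_*$, so $y^j_*\in\partial\psi^j_{\mathcal V}(z^j_*)$. By the choice of $R$, it follows that $\nabla h^j_{\mathcal V}(U\boldsymbol c)=Uy^j_*$. Equation (2) now shows that $x^*=U\boldsymbol c$.

**Step 3: what a query reveals.** We claim that there are $\varepsilon>0$ and $R_1$, independent of $p$ and $U$, with the following property. The functions $h^j_S$ and $h^j_{\mathcal V}$ have the same value and gradient at $x$ whenever

$$
\|x\|>R_1\qquad\text{or}\qquad|(U'x)_v|\le\varepsilon\ \text{ for all }v\notin S.\tag{19}
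$$

Choose $R_1>\Lambda$ so that $\Lambda(\|z\|-R)\ge\psi^j_{\mathcal V}(U'z)$ for all $j$ and $U$ whenever $\|z\|\ge R_1-\Lambda$. If $\|x\|>R_1$, the point $z=(1-\Lambda/\|x\|)x$ minimizes $\Lambda(\|z\|-R)+\frac12\|x-z\|^2$. The objectives in (18) for $S$ and for $\mathcal V$ both dominate this function and equal it at $z$. So $z$ minimizes both, and the claim holds.

Now assume the second alternative in (19). Let $z$ be the minimizer in (18) for $S$, and put $\zeta=U'z$. The norm term is inactive at the origin, because $\psi^j_S(0)\ge0$. The optimality condition therefore has the form

$$
x-z=\sigma Ug+\sigma_1z,\qquad g=G^j_\emptyset+\sum_{v\in S}t_vG^j_v,
$$

with $\sigma,t_v\in[0,1]$ and $\sigma_1\ge0$. Thus $\zeta=(U'x-\sigma g)/(1+\sigma_1)$.

Take $j\in I$ and a word $v\notin S$ ending in $i$. The form of $g$ gives $g_v\ge-m_ic_v1_{\{j=i\}}$ and $g_{vj}=0$. Hence

$$
\zeta_v\le\varepsilon+m_ic_v1_{\{j=i\}},\qquad|\zeta_{vj}|\le\varepsilon .
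$$

Using (17), and then (14) and (15), we get

$$
\begin{aligned}
\langle G^j_v,\zeta-z^j_*\rangle
&\le-a^i_j(1-a^i_j)c_v^2+q_jc_{vj}^2+\varepsilon\,(a^i_jc_v+m_jc_{vj})\\
&\le-\delta\,a^i_j(1-a^i_j)c_v^2+\varepsilon\,(a^i_jc_v+m_jc_{vj}).
\end{aligned}
$$

If $a^i_jc_v=0$, then $G^j_v=0$. Otherwise the last expression is negative for small $\varepsilon$. One choice of $\varepsilon$ serves the finitely many pairs $(v,j)$.

All omitted hinges therefore vanish at $z$. The objective for $\mathcal V$ dominates the objective for $S$ and agrees with it at $z$, so the two have the same minimizer and minimum. For $j\notin I$ they are identical. This proves the claim.

**Step 4: arbitrary methods.** Draw $U$ uniformly among the isometries. Fix the activation sequence and the seed of the method. Consider a simulated run in which the initial queries are answered using $h^j_\emptyset$, and query $k$ is answered using $h^{i_k}_{S_{k-1}}$.

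By induction, the answers up to step $k$ depend only on the columns $Ue_v$ with $v\in S_k$. In particular, query $k$ depends only on the columns indexed by $S_{k-1}$. Given those columns, each other column is uniform on the unit sphere of their orthogonal complement.

The initial queries satisfy (19). By Markov's inequality, the probability that some later query violates (19) is at most

$$
\frac{K\,|\mathcal V|\,R_1^2}{\varepsilon^2\,(p-|\mathcal V|)} .
$$

Choose $p$ so that this is at most $1/4$. Outside this event, the real and simulated runs coincide.

Write $x^*=x_{\rm in}+x_{\rm out}$, where $x_{\rm out}=\sum_{v\notin S_K}c_vUe_v$. Given the columns indexed by $S_K$, the simulated output and $x_{\rm in}$ are fixed, while $x_{\rm out}$ has a symmetric distribution. With probability at least $1/2$, the simulated squared error is therefore at least $\|x_{\rm out}\|^2=\sum_{v\notin S_K}c_v^2$. The same bound holds for the real run with probability at least $1/4$.

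Averaging over the activations and the seed, and using (16), gives

$$
\mathbb E_U\,\mathbb E\|x_K-x^*\|^2\ge c_1\lambda^K/4 .
$$

Some fixed $U$ attains this bound. Since the method was arbitrary, $\mathcal R_K\ge c_1\lambda^K/4$. ∎

## Appendix C. Proof of Lemma 5

With $w_{ij}=b_j$, the identity $\xi=-b'\gamma$ gives the stated formula for $P_i$, which is positive definite. Setting the gradient of $Q_i(\cdot,1)$ to zero gives

$$
\gamma_j=\xi-\frac{b_i\theta_i}2-\frac{1+\theta_i}2\,1_{\{j=i\}} .
$$

Multiply by $-b_j$, sum over $j$, and use $\sum_jb_j=\kappa-1$. This yields $\xi(\gamma^i)=b_i(\theta_i+1/\kappa)/2=\alpha_i$, and hence the stated $\gamma^i$. In particular, (9) is (4).

At the minimizer,

$$
Q_i(\gamma^i,1)=b_i\big(1-\tfrac12\ell_i(\gamma^i)\big),\qquad
\ell_i(\gamma^i)=\tfrac12\big((1+\theta_i)^2+b_i\theta_i^2-b_i/\kappa\big).
$$

This is the stated minimum. By (5), it is nonnegative exactly when $\theta_i\le\vartheta_i$.

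Let $\theta_i=\vartheta_i$. Then $Q_i$ vanishes at $(\gamma^i/\alpha_i,\,1/\alpha_i)$, where $\xi=1$. So $\Delta_i$ vanishes at $a=(\gamma^i+e_i)/\alpha_i$, whose entries are

$$
a_j=\frac1{1+\kappa\vartheta_i}\quad(j\ne i),\qquad
a_i=\frac{b_i/\kappa+1-\vartheta_i}{b_i/\kappa+b_i\vartheta_i}.
$$

All entries are positive, and $a_j<1$ for $j\ne i$. Finally, $a_i<1$ is equivalent to $\vartheta_i>1/(1+b_i)$. This holds because the left side of (5) is increasing and equals $3/(1+b_i)<3$ at $1/(1+b_i)$. ∎
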